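# A Short Proof of the Convergence Guarantee for AQ-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

AQ-SGD trains a model that is split across machines by storing an activation for every sample and transmitting only quantized corrections to it. Wang et al. (2022) gave an $O(1/\sqrt T)$ convergence guarantee for this method on non-convex objectives. We derive their bound, with the same learning rate and the same dependence on every parameter, from one short lemma and the usual descent inequality. The argument applies the triangle inequality to whole trajectories. It needs no return times, no Young's inequality and no Lyapunov function, and it widens the range of quantization errors from $c_Q<\sqrt{1/2}$ to $c_Q<1$.

One hypothesis needs care. The original statement bounds the first moment of the quantization error, whereas its proof uses an almost-sure bound. We assume only a mean-square bound, and we show that the statement is false under the first-moment bound alone.

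## 1 Introduction

When the layers of a network sit on different machines, every training step sends activations forward and gradients backward. On a slow network, one would like to quantize both. Activations are the harder case, because the later layers are non-linear and turn zero-mean noise into a biased gradient.

AQ-SGD, due to Wang et al. [1], keeps a buffer with an approximate activation for each sample. It quantizes only the difference between the true activation and the stored one. The main theorem of [1] (Theorem 3.1 there) says that the method retains the $O(1/\sqrt T)$ rate of SGD. Its proof follows each sample from one visit to the next, and so has to control sums over random time intervals.

We know of no other proof of that theorem. The nearest alternative would be to adapt the Lyapunov analysis of the error-feedback method EF21 and its relatives [2, 3, 4]. This leads to two questions:

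- **Q1.** *Can the full guarantee be proved with neither random intervals nor a Lyapunov function?*
- **Q2.** *What does the guarantee require of the quantizer?*

**(Contribution 1)** We give such a proof. We measure each sequence by its root-mean-square size over the whole run. In this norm the buffer error satisfies one linear inequality,

$$\text{error}\;\le\;(1-\kappa)\cdot\text{error}+\text{movement of the activations},$$

which is solved by a subtraction. What remains is the textbook analysis of SGD.

**(Contribution 2)** We show that a mean-square relative error $c_Q<1$ suffices, which is less than the proof in [1] uses. We also show that the first-moment condition printed in [1] does not suffice when read literally.

## 2 Overview and Problem Formulation

**Problem Formulation.** We work in the two-machine setting of [1, Theorem 3.1]. The parameters are $x=(x^{(a)},x^{(b)})$. Machine $a$ maps a sample $\xi$ to an activation $y=a(\xi,x^{(a)})$. Machine $b$ maps the activation to the loss $h(y,x^{(b)})=F(b(y,x^{(b)}))$. The function $h$ is written $f\circ b$ in [1], and we keep that subscript on its constants. The objective is

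$$f(x)=\mathbb E_{\xi}\,h\big(a(\xi,x^{(a)}),x^{(b)}\big),\qquad f^*=\inf f>-\infty .$$

As in the proof in [1], $\xi$ is uniform on $N$ samples. Appendix A.1 treats other distributions on these samples.

**Difficulties with Return Times.** The proof of [1, Lemma A.2] weights the squared update at time $t$ by the length $\omega_\xi(t)$ of the interval between visits to $\xi$ that contains $t$. It then factors the expectation of this product and uses $\mathbb E\,\omega_\xi(t)\le N$. Both steps need repair. The two factors depend on the same past draws, and far from the ends of the run the interval containing a fixed time has mean length close to $2N-1$. We avoid these intervals by tracking the error of a sample at every iteration, whether or not it is drawn.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.
- $g_\xi(x)=\nabla_x\, h(a(\xi,x^{(a)}),x^{(b)})$ is the exact gradient on sample $\xi$.
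- For a sequence of random vectors $z=(z_t)$, we put
$$\|z\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.$$
This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities hold for it.

## 3 AQ-SGD: Algorithm and Theoretical Analysis

### 3.1 AQ-SGD Algorithm

> **Algorithm 1** (AQ-SGD [1]). Fix $x_1$ and a learning rate $\gamma>0$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t$. Compute $y_t=a(\xi_t,x_t^{(a)})$ and its Jacobian $J_t$ with respect to $x^{(a)}$.
> 2. If $\xi_t$ is new, set $m(\xi_t)\leftarrow y_t$. Otherwise set $m(\xi_t)\leftarrow m(\xi_t)+Q(y_t-m(\xi_t))$. Call the result $m_t$.
> 3. Compute $(u_t,w_t)=\nabla h(m_t,x_t^{(b)})$, split into its activation and parameter parts.
> 4. Set $v_t=(J_t^\top Q(u_t),\,w_t)$ and $x_{t+1}=x_t-\gamma v_t$.

Each draw, and each call to the quantizer $Q$, uses fresh randomness.

**Update Rules.** Let $D_t=\operatorname{diag}(J_t^\top,I)$. By the chain rule, $g_t:=g_{\xi_t}(x_t)=D_t\nabla h(y_t,x_t^{(b)})$. Therefore

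$$v_t=g_t+\zeta_t+\beta_t, \tag{3.1}$$

where the backward noise $\zeta_t$ and the forward bias $\beta_t$ are

$$\zeta_t=\big(J_t^\top(Q(u_t)-u_t),\,0\big),\qquad \beta_t=D_t\big(\nabla h(m_t,x_t^{(b)})-\nabla h(y_t,x_t^{(b)})\big).$$

### 3.2 Theoretical Analysis

**Assumptions.** The first two are those of [1].

- **(A1: Lipschitz assumptions)** The gradients $\nabla f$ and $\nabla h$ are Lipschitz with constants $L_f$ and $L_{f\circ b}$, and $\|\nabla h\|\le C_{f\circ b}$. Each map $a(\xi,\cdot)$ is $\ell_a$-Lipschitz and has a Jacobian of norm at most $C_a$.
- **(A2: SGD assumptions)** At every $x$, we have $\mathbb E_\xi\, g_\xi(x)=\nabla f(x)$ and $\mathbb E_\xi\|g_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.
- **(A3: Quantizer)** For some $0\le c_Q<1$ and every $u$, we have $\mathbb E\,Q(u)=u$ and $\mathbb E\|Q(u)-u\|^2\le c_Q^2\|u\|^2$.

The statement in [1] prints the error bound as $\mathbb E\|Q(u)-u\|\le c_Q\|u\|$. Its proof applies this bound *without the expectation*, in both Lemma A.1 and Lemma A.2 there. That almost-sure bound implies the one in A3. Under the printed bound alone the theorem is false, as we prove in Appendix B.

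**Theorem 3.1.** *Assume A1–A3, and put $s^2=\sigma^2+(c_QC_aC_{f\circ b})^2$. Let*

$$C\ge\frac{4c_Q\ell_a(1+C_a)L_{f\circ b}N}{1-c_Q^2}\qquad\text{and}\qquad \gamma(L_f+C)\le\frac12 .$$

*Then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_1)-f^*)}{\gamma T}+2\gamma(L_f+C)s^2. \tag{3.2}$$

*In particular, take the parameters of [1]:*

$$c_Q<\sqrt{1/2},\qquad C=\frac{4c_Q\ell_a(1+C_a)L_{f\circ b}N}{\sqrt{1-2c_Q^2}},\qquad \gamma=\frac1{3(3L_f+C)\sqrt T}. \tag{3.3}$$

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{18(C+L_f)(f(x_1)-f^*)}{\sqrt T}+\frac{\sigma^2+(c_QC_aC_{f\circ b})^2}{\sqrt T}. \tag{3.4}$$

Inequality (3.4) is the conclusion of [1, Theorem 3.1] with explicit constants.

The complete proof is in Appendix A, and its idea is as follows. At each iteration a given sample is refreshed with probability $1/N$, so its buffer error contracts in mean square. The model update then adds at most $\gamma\ell_a\|v_t\|$ to that error. These two facts give $\|\beta\|_T\le\frac12\gamma C\|v\|_T$. The bias is thus a small fraction of the update, and in the descent inequality it acts like an increase of the smoothness constant from $L_f$ to $L_f+C$.

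**Tightness.** For $c_Q=0$ we may take $C=0$. Then (3.2) is the classical bound for non-convex SGD [7], up to absolute constants.

**Other quantizers.** The proof uses unbiasedness only in the backward pass. The forward pass may use any compressor that satisfies the mean-square bound in A3.

## 4 Comparison with Existing Proofs

The proof in [1] expands the movement between two visits into a sum of updates and applies Cauchy–Schwarz over an interval of random length. It then exchanges the sums over visits and times, and estimates the resulting weights. Lemma A.1 below replaces all of these steps with one triangle inequality.

Analyses in the style of EF21 [2, 3, 4] also avoid return times, but they work with squared errors. Squaring produces a cross term, which is split by Young's inequality with a free parameter. That parameter is tuned against the contraction rate. The resulting recursion is then coupled to the objective, usually through a Lyapunov function with a weight chosen to cancel the error terms. Our recursion is never squared, so the cross term, the parameter and the weight do not arise.

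## 5 Related Work

**Compressing differences.** Quantizing the gap between a vector and a stored estimate of it is the mechanism of DIANA [11] and EF21 [2]. The two one-step estimates in our lemma, contraction and drift, come from the EF21 analysis. The closest version is EF21-PP [3], in which only randomly chosen entries are refreshed. These methods store gradients. EF-VFL [4] stores activations, but it does not quantize backward gradients, and its variance assumption concerns the gradient at the stored activations.

**Activation compression.** Kong et al. [8] remove the per-sample buffer by reusing samples over consecutive steps. Kong, Zhang and Yuan [9] study general perturbations of the forward and backward passes. Li et al. [10] analyze a low-rank residual scheme for split learning. These results concern other algorithms or error models.

**Norms of trajectories.** Chaining linear inequalities between norms of whole sequences is the small-gain method of control theory [6]. Nedić, Olshevsky and Shi [5] used it, with weighted supremum norms, for decentralized optimization. We borrow this viewpoint without invoking any theorem from it. Our contribution is to combine it with the EF21 estimates to prove the guarantee for AQ-SGD. The final descent step is standard [7].

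**Heavy tails.** Noise of infinite variance is known to slow down SGD; see, for example, [12]. Appendix B produces this effect with a quantizer.

## 6 Conclusion

The guarantee for AQ-SGD rests on one fact: over a whole run, the buffer error is at most a multiple of the step length. In the root-mean-square norm, this follows from the triangle inequality. We have not treated the extension to more than two machines that is sketched in the appendix of [1].

## Appendix A: Proof of the Main Theorem

For a sample $i$, let $e^i_t=a(i,x_t^{(a)})-m(i)$ be its buffer error at the start of iteration $t$. Put $e_t^i=0$ if $i$ has not been drawn before. Step 2 of the algorithm says that

$$y_t-m_t=e^i_t-Q(e^i_t)\qquad\text{when }\xi_t=i. \tag{A.1}$$

This includes a first visit, where both sides vanish because A3 forces $Q(0)=0$.

**Lemma A.1.** *For every sample $i$,*

$$\|e^i\|_T\le\frac{2N\gamma\ell_a}{1-c_Q^2}\,\|v\|_T .$$

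*Proof.* Drop the index $i$ and put $\kappa=(1-c_Q^2)/(2N)$. Let $\hat e_t$ be the error just after Step 2. Given the past, it equals $e_t-Q(e_t)$ with probability $1/N$, and $e_t$ otherwise. By A3,

$$\mathbb E\|\hat e_t\|^2\le\Big(1-\frac1N+\frac{c_Q^2}N\Big)\mathbb E\|e_t\|^2\le(1-\kappa)^2\,\mathbb E\|e_t\|^2. \tag{A.2}$$

Step 4 leaves the buffer alone and moves the activation by at most $\gamma\ell_a\|v_t\|$. Hence

$$\|e_{t+1}\|\le\|\hat e_t\|+\gamma\ell_a\|v_t\|, \tag{A.3}$$

which also holds if $i$ is still unseen, since then $e_{t+1}=0$.

By A1 and A3, $\mathbb E\|v_t\|^2\le(1+2C_a^2)C_{f\circ b}^2$, so all these second moments are finite by induction. Since $e_1=0$, we have $\sum_{t=1}^T\|e_t\|^2\le\sum_{t=1}^T\|e_{t+1}\|^2$. The triangle inequality, applied to (A.3), therefore gives

$$\|e\|_T\le\|\hat e\|_T+\gamma\ell_a\|v\|_T\le(1-\kappa)\|e\|_T+\gamma\ell_a\|v\|_T .$$

Subtract $(1-\kappa)\|e\|_T$ and divide by $\kappa$. ∎

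**Proof of Theorem 3.1.** Write $G=\|(\nabla f(x_t))_t\|_T$ and $V=\|v\|_T$. Both are finite by A1 and A3.

*The bias.* By A1, $\|\beta_t\|\le(1+C_a)L_{f\circ b}\|y_t-m_t\|$. By (A.1) and A3, $\mathbb E\|y_t-m_t\|^2\le\frac{c_Q^2}N\sum_i\mathbb E\|e_t^i\|^2$. Lemma A.1 now gives

$$\|\beta\|_T\le(1+C_a)L_{f\circ b}\,c_Q\,\frac{2N\gamma\ell_a}{1-c_Q^2}\,V\le\frac{\gamma C}2\,V. \tag{A.4}$$

*The update.* The vector $g_t-\nabla f(x_t)$ has mean zero given the past, and its second moment is at most $\sigma^2$. The vector $\zeta_t$ has mean zero given everything before Step 4, and its second moment is at most $(c_QC_aC_{f\circ b})^2$. These two vectors and $\nabla f(x_t)$ are therefore pairwise orthogonal in $L^2$, and $\|g+\zeta\|_T^2\le G^2+s^2$. Since $\gamma C\le\frac12$, (3.1) and (A.4) give $V\le\sqrt{G^2+s^2}+V/4$, that is,

$$V\le\tfrac43\sqrt{G^2+s^2}. \tag{A.5}$$

*The descent.* Since $\nabla f$ is $L_f$-Lipschitz,

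$$\gamma\langle\nabla f(x_t),v_t\rangle\le f(x_t)-f(x_{t+1})+\tfrac12\gamma^2L_f\|v_t\|^2 .$$

By the same orthogonality, the left side has expectation $\gamma\,\mathbb E\|\nabla f(x_t)\|^2+\gamma\,\mathbb E\langle\nabla f(x_t),\beta_t\rangle$. Average over $t$ and divide by $\gamma$. Cauchy–Schwarz, followed by (A.4) and (A.5), gives

$$
\begin{aligned}
G^2&\le\frac{f(x_1)-f^*}{\gamma T}+G\,\|\beta\|_T+\frac{\gamma L_f}2V^2\\
&\le\frac{f(x_1)-f^*}{\gamma T}+\gamma\Big(\frac23C+\frac89L_f\Big)(G^2+s^2).
\end{aligned}
$$

The coefficient of $G^2+s^2$ is at most $\gamma(L_f+C)\le\frac12$. Moving the $G^2$ term to the left proves (3.2).

The parameters (3.3) are admissible, because $\sqrt{1-2c_Q^2}\le1-c_Q^2$ and $\gamma(L_f+C)\le1/(3\sqrt T)$. Substituting them into (3.2) gives (3.4). ∎

### A.1 Non-uniform sampling

This extension is not needed above. With the parameters (3.3), the bound (3.4) remains true when sample $i$ has any probability $p_i>0$, both in the objective and in the draws.

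The proof of Lemma A.1, with $p_i$ in place of $1/N$, gives $p_i\|e^i\|_T\le2\gamma\ell_aV/(1-c_Q^2)$. By (A.2) and (A.3), the $L^2$ norm of $e_t^i$ grows by at most $\gamma\ell_a(\mathbb E\|v_t\|^2)^{1/2}$ per step, so also $\|e^i\|_T\le\gamma\ell_aTV$.

Put $\mu=c_Q(1+C_a)L_{f\circ b}$, so that $\mu\ell_a\le C/4$. Let $\bar\beta_t$ be the mean of $\beta_t$ given the first $t-1$ iterations. By (A.1), A1 and A3,

$$\|\bar\beta\|_T\le\mu\sum_ip_i\|e^i\|_T\le\frac{\gamma C}2V,\qquad \|\beta\|_T^2\le\mu^2\sum_ip_i\|e^i\|_T^2\le\frac{\gamma CV}2\cdot\frac{\gamma CTV}4\le\frac{V^2}{72}.$$

The second bound gives $\|\beta\|_T\le V/4$, and hence (A.5). The first replaces (A.4) in the descent step, since $\mathbb E\langle\nabla f(x_t),\beta_t\rangle=\mathbb E\langle\nabla f(x_t),\bar\beta_t\rangle$. The rest of the proof is unchanged.

## Appendix B: A First-Moment Bound Is Not Enough

This appendix justifies the form of A3. It plays no part in the proof of Theorem 3.1.

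**Proposition B.1.** *Let $0<c_Q<\sqrt{1/2}$ and $1<\alpha<2$. There are a problem satisfying A1 and A2, and an unbiased quantizer with $\mathbb E\|Q(u)-u\|\le c_Q\|u\|$ for all $u$, both independent of $T$, such that AQ-SGD with the parameters (3.3) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\Omega\big(T^{-(\alpha-1)/2}\big).$$

*In particular, the left side is not $O(1/\sqrt T)$.*

*Proof.* Take one sample, one parameter $x\in\mathbb R$ on Machine $a$, and none on Machine $b$. Let

$$a(x)=(x,0),\qquad h(y,y')=2-\cos y+\sin y',\qquad x_1=\pi/2 .$$

Then $f(x)=2-\cos x$, and A1 and A2 hold with $\sigma=0$.

Let $Z$ be a symmetric $\alpha$-stable variable, so that $\mathbb E\cos(\theta Z)=e^{-|\rho\theta|^\alpha}$. It is integrable because $\alpha>1$. Choose the scale $\rho>0$ so that $\mathbb E|Z|=c_Q$. Define $Q(u,u')=(u+Zu',u')$, with a fresh copy of $Z$ at each call. This quantizer is unbiased and satisfies the first-moment bound.

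Forward messages have second coordinate $0$, so they are sent exactly. The backward gradient is $(\sin x_t,1)$. Hence

$$x_{t+1}=x_t-\gamma\sin x_t-\gamma Z_t .$$

Put $q_t=\mathbb E\sin^2x_t=\mathbb E|f'(x_t)|^2$ and $\lambda=e^{-(2\rho\gamma)^\alpha}$. By the double-angle formula and the symmetry of $Z$, for every real $r$,

$$\mathbb E\sin^2(r-\gamma Z)=\frac{1-\lambda}2+\lambda\sin^2r .$$

Since sine is 1-Lipschitz, $|\sin(x-\gamma\sin x)|\ge(1-\gamma)|\sin x|$. As $\gamma\le1$, it follows that

$$q_{t+1}\ge\frac{1-\lambda}2+\lambda(1-\gamma)^2q_t\ge\frac{1-\lambda}2+(\lambda-2\gamma)q_t .$$

Average over $t$ and use $q_{T+1}\le1=q_1$ to get

$$\frac1T\sum_{t=1}^Tq_t\ge\frac{1-\lambda}{2(1-\lambda+2\gamma)} .$$

Here $\gamma=\Theta(T^{-1/2})$ and $1-\lambda=\Theta(\gamma^\alpha)$. The right side is therefore $\Theta(\gamma^{\alpha-1})=\Theta(T^{-(\alpha-1)/2})$. ∎
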